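# Lower Bounds for Realizing Graph Edit Distance as the Cost of a Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

The reference process of a Schrödinger Bridge (SB) determines its transport cost. Kim et al. (2025) interpret their reference on graphs as inducing the graph edit distance (GED). We prove worst-case limits on this interpretation that no redesign of the Markov reference avoids. We consider unlabeled graphs with $n$ nodes, at most $n$ edges, and a fixed number (at least 13) of node and edge types.

If a time-symmetric reference, such as a reversible one, charges at most $\beta\ge1$ for a single edit, then it distorts GED by a factor $\Omega(ne^{-3\beta}/\beta^2)$. For constant $\beta$, a reference that ignores graph structure attains the same order. Within this class, bounded distortion requires $\beta\ge(\frac13-o(1))\log n$, and we attain it at $(\frac12+\varepsilon)\log n$. When only $m$ edges on a fixed scaffold are editable, the threshold is exactly $\frac12\log m$ to leading order.

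Without time symmetry, every distortion $D\ge1$ is attainable. However, for constant $\beta$ and $D$ below a small multiple of $n$, exact Iterative Markovian Fitting then needs $\mathcal A^{-1}\exp(\Omega(n/D))$ iterations on a problem with two graphs, where $\mathcal A$ measures the jump rates of the bridges. The order of this exponent is optimal.

## 1 Introduction

Graph transformation aims to move one distribution of graphs to another while changing each graph as little as possible. The Schrödinger Bridge (SB) is a natural tool for this task. Its endpoint coupling solves an entropy-regularized optimal transport (EOT) problem whose cost is the negative log-likelihood of a reference process (Léonard, 2014).

Discrete Diffusion Schrödinger Bridge Matching (DDSBM) of Kim et al. (2025) computes the SB by Iterative Markovian Fitting (IMF). Its reference is a continuous-time Markov chain (CTMC) that modifies nodes and edges independently. The likelihood of an unlabeled graph is then a sum over node permutations. Kim et al. argue that the best permutation dominates this sum, and conclude that the cost is effectively the graph edit distance (GED); see their Section 4.3 and Appendices D.2 and D.6.

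This conclusion is correct on a fixed state space as the noise vanishes. We ask how far it can be extended to large graphs at a given noise level. One might hope to remove the unwanted permutations by using dependent edits, state-dependent rates, nonlocal jumps, or auxiliary states. Our lower bounds allow all of these, and they place no computational restriction on the reference.

Our contributions are the following. All concern worst-case sparse typed graphs and an edit price $\beta\ge1$.

- For the DDSBM reference with fixed noise parameters, we construct bounded-degree graphs that are typically $\Omega(n)$ edits apart, such that every SB into them is exponentially close to the independent coupling (Theorem 5.1).
- For every time-symmetric reference, we prove distortion $\Omega(ne^{-3\beta}/\beta^2)$. At constant $\beta$, the SB from some distribution to itself makes $\Omega(n)$ edits with probability $1-e^{-\Omega(n)}$ (Theorem 5.2). We also show that a logarithmic price suffices for bounded distortion, with a sharp constant on fixed scaffolds (Theorem 5.3 and Corollary 5.4).
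- For arbitrary Markov references, we prove a trade-off between distortion, jump rates, and the number of exact IMF iterations. At constant $\beta$, its exponent has the optimal order (Theorem 5.5).

## 2 Related Works

**Schrödinger Bridge Problem.** IMF is due to Peluchetti (2023) and Shi et al. (2023). It was extended to finite spaces by Kim et al. (2025) and Ksenofontov & Korotin (2025). Gentiloni Silveri et al. (2025) and Sokolov & Korotin (2025) prove exponential convergence under assumptions on a given reference. Léonard (2016) recovers the graph distance of the state space by slowing the reference to zero speed. Theodoropoulos et al. (2026) and Balsubramani (2026) modify the cost of a bridge on a graph through running penalties. We know of no earlier lower bound that ranges over all references for graph transformation.

**Kernels and Metric Embeddings.** Kernels built from GED can be indefinite (Neuhaus & Bunke, 2007). Positive definiteness of an exponential kernel at every bandwidth is a Hilbert embeddability condition (see Feragen et al., 2015), and Blum-Smith et al. (2025) prove unbounded Euclidean distortion for several quotients by relabeling. The closest work in technique is Khot & Naor (2006). They show that the cube modulo the dual of a good code embeds poorly into $L_1$, and we use their Fourier and counting ideas. An embedding bound does not answer our question, because it is invariant under rescaling of the cost. The cost of a reference need not be of negative type, and its optimal distortion falls from linear to constant as $\beta$ grows.

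**Parity Gadgets and Communication Complexity.** We encode linear equations with the gadgets of Cai, Fürer & Immerman (1992). O'Donnell et al. (2014) used such gadgets to obtain graphs that are far in edit distance; see also Dahan et al. (2026). Lemma 4.1 is a version for bridges of the cut-and-paste lemma of Bar-Yossef et al. (2004). Andoni, Jayram & Pătraşcu (2010) combined Hellinger-distance arguments of this kind with Poincaré inequalities to prove communication lower bounds.

## 3 Theoretical Background

### 3.1 Schrödinger Bridge Problem on Graphs

Fix $q\ge13$. A labeled graph on $[n]$ assigns a type in $\{0,\dots,q-1\}$ to each node and each unordered pair of nodes. Type $0$ denotes a dummy node or a missing edge. The distance $\mathrm{GED}(G,H)$ is the number of nodes and pairs whose types differ, minimized over node permutations. Let $\mathcal G_n$ be the set of isomorphism classes with at most $n$ edges. Its diameter is at most $3n$. Implicit constants depend only on $q$ unless stated otherwise.

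A *reference* is a CTMC on a finite set $\mathcal X$, run for $t\in[0,1]$, with bounded piecewise continuous rates $A_t$ and transition probabilities $P_{s:t}$. Two injective maps assign a start state and an end state to each graph. They usually coincide, and $\mathcal X$ may contain arbitrary auxiliary states. We require that the probability $K(G,H)$ of going from the start state of $G$ to the end state of $H$ is positive. A permutation-equivariant chain on labeled graphs is treated through the chain it induces on isomorphism classes.

The static SB between $\Gamma$ and $\Xi$ minimizes $\sum\pi\log(\pi/K)$ over their couplings. It is the unique coupling of the form $f(G)K(G,H)g(H)$. The reference bridge from $G$ to $H$ has time marginals

$$\mu_t^{GH}(z)=\frac{P_{0:t}(G,z)P_{t:1}(z,H)}{K(G,H)}.\tag{1}$$

### 3.2 Cost of a Reference Process

Adding a function of $G$ or of $H$ to $-\log K(G,H)$ changes no SB. The following normalization removes this freedom.

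**Definition 3.1 (Induced Cost).** Set

$$c(G,H)=\frac12\log\frac{K(G,G)K(H,H)}{K(G,H)K(H,G)},\qquad \kappa=e^{-c}.$$

The reference *realizes GED at price $\beta$ with distortion $D$* if, on all pairs,

$$\frac{\beta}{D}\,\mathrm{GED}\le c\le\beta\,\mathrm{GED}.$$

The *two-graph problem* for $G\ne H$ takes both $\Gamma$ and $\Xi$ uniform on $\{G,H\}$. A coupling is described by the probability $s$ that its endpoints differ, and the SB has

$$s^*=\frac{\kappa(G,H)}{1+\kappa(G,H)}.$$

Thus, if the SB always agrees with EOT for the cost $\beta\,\mathrm{GED}$, then $c=\beta\,\mathrm{GED}$. The price $\beta$ is the inverse of the regularization strength.

**Definition 3.2 (Time Symmetry).** A reference is *time-symmetric* if there is a time $t$ at which $\mu_t^{GH}=\mu_t^{HG}$ for all $G,H$.

Call a reference *scheduled* if its start and end states coincide and $A_t=\zeta(t)A$, with $\zeta\ge0$ and $\int_0^1\zeta=1$. If $A$ is reversible, then (1) gives time symmetry at the midpoint of the schedule. This includes the DDSBM reference with any full-support prior.

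### 3.3 Iterative Markovian Fitting

A bridge ending at $H$ has off-diagonal rates

$$A_t^H(z,z')=A_t(z,z')\frac{P_{t:1}(z',H)}{P_{t:1}(z,H)}.$$

Given a coupling, IMF forms the corresponding mixture $\Lambda$ of bridges. Its Markov projection $M$ starts from $\Gamma$ and has rates $A^M_t(z,z')=\mathbb E_\Lambda[A_t^{X_1}(z,z')\mid X_t=z]$. It has the same time marginals as $\Lambda$ (Kim et al., 2025, Proposition B.2), and its endpoint law is the next coupling. We assume that this projection is exact.

On a two-graph problem, IMF from the independent coupling produces $s_0=\frac12,s_1,s_2,\dots$. The *halving time* $T(G,H)$ is the least $j$ with $|s_j-s^*|\le\frac12|s_0-s^*|$.

**Definition 3.3 (Activity).** Let $r_t^H(z)=\sum_{z'\ne z}A_t^H(z,z')$. The *activity* of the reference is

$$\mathcal A=\int_0^1a(t)\,dt,\qquad a(t)=\max_{G,H}\Big(\sum_z\mu_t^{GH}(z)\,r_t^H(z)^2\Big)^{1/2}.$$

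For a scheduled reference with $c\le\beta\,\mathrm{GED}$ and exit rates of $A$ at most $\nu$, we have $\mathcal A=O(1+\nu+\beta n)$ (Appendix A.7).

## 4 Methods

We first associate unit vectors to graphs, using only the Markov property. We then construct graphs on which correlation between neighbors forces correlation between distant pairs.

### 4.1 From Bridges to Inner Products

Let $\phi_t(G)=\sqrt{\mu_t^{GG}}$, a unit vector in $\mathbb R^{\mathcal X}$. Define the overlap of the two opposite bridges by

$$\omega_t(G,H)=\sum_z\sqrt{\mu_t^{GH}(z)\mu_t^{HG}(z)}\in[0,1].$$

**Lemma 4.1 (Cut and Paste).** *Every reference satisfies*

$$\mu_t^{GG}\mu_t^{HH}=\kappa(G,H)^2\mu_t^{GH}\mu_t^{HG},\qquad \langle\phi_t(G),\phi_t(H)\rangle=\kappa(G,H)\,\omega_t(G,H).$$

*Proof.* By (1), the two products of marginals have the same numerator. This gives the first identity. Taking square roots and summing over $z$ gives the second. ∎

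For a time-symmetric reference, $\kappa$ is therefore a Gram matrix. A general reference can evade this constraint by making $\omega_t$ small, but IMF needs this overlap to make progress.

### 4.2 A Hard Family of Graphs

Each graph in our family consists of a fixed scaffold and $d$ *pointer* edges. The $i$th pointer joins two sets of $2^b$ nodes, so its position records a block $x_i\in\mathbb F_2^{2b}$. Automorphisms of the scaffold translate $x$ by the vectors of a subspace $C$. We choose $C$ so that deleting one random pointer erases almost all correlation with any function of $x+C$.

Call $(n,\beta)$ *admissible* if $\beta\ge1$ and $ne^{-3\beta}/\beta^2\ge C_0$, where $C_0$ is a sufficiently large constant.

**Proposition 4.2 (Hard Family).** *Let $(n,\beta)$ be admissible. Put $b=\lceil\beta/\log2\rceil+4$ and $\lambda=2^{3-2b}\le e^{-2\beta}/32$. There are integers $k,d,R$ satisfying*

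$$R=\Theta(ne^{-3\beta}/\beta^2),\qquad 40\le R\le k/b,\qquad 4^bk\le d=\Theta(ne^{-\beta}/\beta),$$

*a subspace $C\subset(\mathbb F_2^{2b})^d$ of codimension $k$, and graphs $G_x\in\mathcal G_n$ of maximum degree $O(e^\beta)$, with the following properties.*

*(a) $G_x$ consists of a fixed scaffold and $d$ edges of a reserved type. The position of the $i$th edge depends only on $x_i$, and different edges use disjoint sets of nodes. The isomorphism class of $G_x$ depends only on $x+C$.*

*(b) Every nonzero vector in $C^\perp$ has at most $\lambda d$ zero blocks.*

*(c) For every $x$ and every integer $1\le r\le R$, at most $(n/r)^{O(r)}$ cosets $y+C$ satisfy $\mathrm{GED}(G_x,G_y)\le r$. For uniform $y$,*

$$\Pr[\mathrm{GED}(G_x,G_y)\le R]\le e^{-\beta R}.$$

Below, $R$ always denotes this integer. For constant $\beta$, it is $\Theta(n)$.

## 5 Results and Discussions

We treat the DDSBM reference first, then all time-symmetric references, and finally arbitrary references. The proofs are in Appendix A.

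### 5.1 Independent Modification of Nodes and Edges

In DDSBM, each node and each pair evolves independently with endpoint kernel

$$P(u,v)=\alpha\delta_{uv}+(1-\alpha)\mathbf m(v),\qquad 0<\alpha<1.$$

The prior $\mathbf m$ has full support and may differ between nodes and pairs. Put $W_u=1+\alpha/((1-\alpha)\mathbf m(u))$. The induced cost at one site is

$$\ell(u,v)=\tfrac12\log(W_uW_v)\,\mathbf 1_{u\ne v}.$$

**Theorem 5.1 (Collapse to the Independent Coupling).** *Suppose that $\ell\le\beta$ and $(n,\beta)$ is admissible. For every distribution $\Gamma$ on $\mathcal G_n$ and every distribution $\Xi$ on the graphs $G_x$, the SB of the DDSBM reference satisfies*

$$D_{\mathrm{KL}}(\pi^{\mathrm{SB}}\,\Vert\,\Gamma\otimes\Xi)\le e^{-\beta R}.$$

Fix $\alpha$ and $\mathbf m$, and take two of these graphs at distance $\Omega(n)$. On their two-graph problem, the SB exchanges them with probability $\frac12-o(1)$. EOT for $\beta\,\mathrm{GED}$ exchanges them with probability $e^{-\Omega(n)}$. Thus the suboptimal permutations can erase essentially all information about edit distance.

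### 5.2 Time-Symmetric References

**Theorem 5.2 (Lower Bound on Distortion).** *Let $(n,\beta)$ be admissible. Consider a time-symmetric reference on $\mathcal G_n$ with $c(G,H)\le\beta$ whenever $\mathrm{GED}(G,H)=1$.*

*(i) Some pair satisfies $\mathrm{GED}(G,H)>R$ and $c(G,H)\le3\beta$. Hence the distortion at price $\beta$ is at least $R/3=\Omega(ne^{-3\beta}/\beta^2)$.*

*(ii) There is a distribution $\Gamma$ such that the endpoints of the SB from $\Gamma$ to itself are more than $R$ edits apart with probability at least $1-e^{-\beta R/8}$. EOT from $\Gamma$ to itself for the cost $\beta\,\mathrm{GED}$ leaves the graph unchanged with probability at least $1-e^{-\beta R/2}$.*

Among prices $\beta\ge1$, bounded distortion therefore requires $\beta\ge(\frac13-o(1))\log n$. The logarithmic order is correct.

**Theorem 5.3 (A Logarithmic Price Suffices).** *There are constants $\beta_0,C_1$ such that, for every $n$ and $\beta\ge\beta_0$, some time-symmetric reference on $\mathcal G_n$ satisfies*

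$$\log2+\frac r2\log_+\frac{r}{C_1ne^{-2\beta}}\le c(G,H)\le\beta r,\qquad r=\mathrm{GED}(G,H)\ge1.$$

*Its distortion is $O(\beta(1+ne^{-2\beta}))$. For $\beta=\gamma\log n$ with fixed $\gamma>\frac12$, it is at most $2\gamma/(2\gamma-1)+o(1)$.*

The difference between the exponents $3\beta$ and $2\beta$ comes from the size of the scaffold. It disappears if we count only editable edges.

Let $S$ be a graph of any size with no edge of the reserved type. Let $\mathcal G(S,m)$ consist of the isomorphism classes obtained by adding at most $m$ reserved edges to $S$. Measure distance by the least number of insertions and deletions of reserved edges. Let $\mathcal D(m,\beta)$ be the supremum over $S$ of the optimal distortion of this distance by time-symmetric references at price $\beta$.

**Corollary 5.4 (Sharp Threshold on a Fixed Scaffold).** *For fixed $\gamma>0$, as $m\to\infty$,*

$$\mathcal D(m,\gamma\log m)=\begin{cases}m^{1-2\gamma+o(1)},&\gamma\le\frac12,\\ O_\gamma(1),&\gamma>\frac12.\end{cases}$$

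### 5.3 Arbitrary References

A reference without time symmetry can induce GED exactly. The obstruction then appears in the iteration count, even when the task is to transport two graphs to themselves.

**Theorem 5.5 (Distortion versus Iterations).**

*(i) Let $(n,\beta)$ be admissible and $1\le D\le R/5$. Suppose that a reference of finite activity $\mathcal A$ realizes GED on $\mathcal G_n$ at price $\beta$ with distortion $D$. Then there are distinct $G,H$ with $\mathrm{GED}(G,H)=\Omega(R/D^2)$ and*

$$T(G,H)\ge\frac1{111\,\mathcal A}\exp\Big(\frac R{7D}\Big).$$

*(ii) For all $\beta\ge1$ and $1\le D\le3n$, some reference of activity $O(1)$ realizes GED at price $\beta$ with distortion $D$ and has $T(G,H)\le\lceil\exp(3\beta n/D)\rceil$ for all $G\ne H$. For $D=3n$, it is time-symmetric and charges $\beta$ for every pair of distinct graphs.*

For constant $\beta$ and $D$, the SB of the pair in (i) exchanges the two graphs with probability $e^{-\Omega(n)}$. If the activity is polynomial in $n$, the proof shows that IMF still exchanges them with probability at least $\frac14$ for $e^{\Omega(n)}$ iterations.

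## 6 Discussion

At a constant edit price, a reference with polynomial activity cannot both induce GED up to a constant factor and let IMF solve every two-graph problem in subexponentially many iterations. For time-symmetric references, the cost itself is wrong until the price becomes logarithmic in the size of the graph.

These are worst-case results. Our graphs are built on highly symmetric scaffolds, and we make no claim about molecular datasets. An edge prior of order $1/n$ at fixed $\alpha$ charges about $\frac12\log n$ per edge insertion, which is outside the range of Theorems 5.1 and 5.2. The results concern the SB and exact IMF of a Markov reference, so they do not analyze the additional graph matching step in the implementation of DDSBM. For the whole class $\mathcal G_n$, the threshold constant remains undetermined between $\frac13$ and $\frac12$.

## References

- A. Andoni, T. S. Jayram, M. Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. SODA, 2010.
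- A. Balsubramani. Cost-augmented Schrödinger bridges on graphs are exactly solvable: a Feynman-Kac tilt replaces learned control. arXiv:2610.02195, 2026.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.
- B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura, B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425, 2025.
- B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- A. Dahan, M. Grohe, D. Neuen, T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.
- A. Feragen, F. Lauze, S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. CVPR, 2015.
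- R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.
- M. Gentiloni Silveri, G. Conforti, A. Durmus. Exponential convergence guarantees for Iterative Markovian Fitting. arXiv:2510.20871, 2025.
- S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- J. H. Kim, S. Kim, S. Moon, H. Kim, J. Woo, W. Y. Kim. Discrete Diffusion Schrödinger Bridge Matching for graph transformation. ICLR, 2025. arXiv:2410.01500.
- G. Ksenofontov, A. Korotin. Categorical Schrödinger Bridge Matching. arXiv:2502.01416, 2025.
- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.
- C. Léonard. Lazy random walks and optimal transport on graphs. *Ann. Probab.*, 2016.
- J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 1993.
- M. Neuhaus, H. Bunke. *Bridging the Gap between Graph Edit Distance and Kernel Machines*. World Scientific, 2007.
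- R. O'Donnell, J. Wright, C. Wu, Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. SODA, 2014.
- S. Peluchetti. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR*, 2023.
- Y. Shi, V. De Bortoli, A. Campbell, A. Doucet. Diffusion Schrödinger Bridge Matching. NeurIPS, 2023.
- K. Sokolov, A. Korotin. Exponential convergence rate for Iterative Markovian Fitting. Preprint, 2025.
- P. Theodoropoulos, J. Nam, E. Theodorou, J. Choi. Generalized Schrödinger Bridge on graphs. arXiv:2602.04675, 2026.

## A Propositions and Proofs

### A.1 Notation and Cited Results

Logarithms are natural, and $\log_+=\max(\log,0)$. We identify a binary vector $\chi$ with the character $x\mapsto(-1)^{\langle\chi,x\rangle}$. The construction uses two classical facts.

**Sparse codes (Gallager, 1963).** There is $\delta>0$ such that, for every sufficiently large multiple $N$ of $6$, some binary $(N/2)\times N$ matrix $\mathsf H$ has three ones per column, six ones per row, and no nonzero kernel vector of weight less than $\delta N$.

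**Expanders (Bollobás, 1988).** There is $h_0>0$ such that, for every sufficiently large $B$, some 4-regular graph on $B$ vertices has at least $h_0|U|$ edges leaving each set $U$ with $|U|\le B/2$.

For a sufficiently small constant $\eta_0$, deleting $u\le\eta_0B$ vertices from such a graph leaves a component containing all but $O(u)$ vertices. Indeed, every union of remaining components with at most $B/2$ vertices has at most $4u/h_0$ vertices. If no component exceeded $B/2$, then adding components one at a time would give a union of size in $(4u/h_0,8u/h_0]$, which is impossible. The components other than the largest therefore have total size at most $4u/h_0$.

### A.2 Proof of Proposition 4.2

#### A.2.1 The code

Let $N$ be the largest multiple of $6$ with $C_2b8^bN\le n$, where $C_2$ is a large constant. Since $b=\Theta(\beta)$ and $2^b=\Theta(e^\beta)$, admissibility makes $N/b$ as large as needed. Take $\mathsf H$ as above and put

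$$k=\dim\ker\mathsf H\in[N/2,N],\qquad d=4^bN,\qquad w=\lceil\delta^{-1}\log(4b)\rceil.$$

We amplify the distance of the code by taking random parities, as in Naor & Naor (1993). Let $\mathsf T$ be a binary $2bd\times N$ matrix with independent rows. Each row is a sum of $w$ independent vectors, each of which is zero with probability $\frac12$ and is otherwise a uniform standard basis vector.

Fix a nonzero $u\in\ker\mathsf H$. Each bit of $\mathsf Tu$ is zero with probability

$$\tfrac12\big(1+(1-|u|/N)^w\big)\le\tfrac12\big(1+\tfrac1{4b}\big).$$

The $d$ blocks of length $2b$ are thus independent, and each is zero with probability at most $2\cdot4^{-b}$. The probability that at least $8N=\lambda d$ of them are zero is at most

$$\binom d{8N}(2\cdot4^{-b})^{8N}\le(e/4)^{8N}<2^{-N}.$$

By a union bound, we can fix $\mathsf T$ so that this happens for no nonzero $u\in\ker\mathsf H$. In particular, $\mathsf T$ is injective on $\ker\mathsf H$. The space $C=(\mathsf T\ker\mathsf H)^\perp$ has codimension $k$ and satisfies (b).

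A vector $y$ lies in $C$ exactly when

$$\mathsf T^\top y+\mathsf H^\top\xi=0$$

for some $\xi$. Each of these $N$ equations has at least three variables. By introducing variables for partial sums, split them into equations with exactly three variables each. The resulting homogeneous system has $O(bdw)$ variables and equations, and each variable occurs in at most $\max(w,6)=O(b)$ equations. Call the coordinates of $y$ the *output variables*. The solutions of the system project onto $C$.

#### A.2.2 The graphs

Divide each block of output variables into two halves of size $b$. The scaffold has four types of non-dummy nodes.

1. Each variable $v$ has two *bit nodes* $(v,0)$ and $(v,1)$.
2. Each equation $e$ has a *check node* $(e,u)$ for each of its four satisfying assignments $u$. This node is adjacent to $(v,u_v)$ for $v\in e$.
3. Each half-block $h$ has a *socket* $(h,u)$ for every $u\in\mathbb F_2^h$. This node is adjacent to $(v,u_v)$ for $v\in h$.
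4. Each variable and each equation has an *anchor*, adjacent to its bit nodes or its check nodes, respectively.

Join the anchors by a 4-regular expander, and properly color its edges with seven edge types. Use four more types for the anchor–bit, anchor–check, check–bit and socket–bit edges. To form $G_x$, add an edge of a twelfth, reserved type between $(h,x_h)$ and $(h',x_{h'})$ for each block with halves $h,h'$.

There are $O(b2^bd+bdw)=O(b8^bN)$ nodes and edges, so both counts are at most $n$ when $C_2$ is large. Pad with isolated dummy nodes. The maximum degree is $O(2^b)$.

A solution $g$ of the system acts on bit nodes, check nodes and sockets by adding the relevant coordinates of $g$. It fixes the anchors. This is an automorphism of the scaffold, and it maps $G_x$ to $G_{x+g_{\mathrm{out}}}$. This proves (a).

#### A.2.3 The distances

Let $1\le r\le\eta k$, where $\eta$ is a small constant. There are at least $k$ anchors, and $n/r\ge2^b$.

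For a bijection between two labeled graphs, call a source node *hit* if its type, or the type of a pair containing it, is not preserved. A bijection with $r$ mismatches has at most $2r$ hit nodes. At every other node, it preserves the node type and the typed neighborhood.

*Step 1: bijections that fix most anchors.* Fix $y$, and let $\tau$ be a bijection from $G_y$ to some $G_{y'}$. Let $U$ consist of its hit nodes and the anchors that it moves. Define *bad* objects as follows:

- A variable is bad if its anchor is in $U$.
- An equation $e$ is bad if it contains a bad variable, or if its anchor or its node $(e,0)$ is in $U$.
- A half-block $h$ is bad if it contains a bad variable, or if $(h,y_h)\in U$.

All other objects are good. The set $U$ determines the bad objects. There are $O(b|U|)$ bad equations and at most $|U|$ bad half-blocks.

For a good variable $v$, the map $\tau$ permutes the two bit nodes attached to its anchor. Write $\tau(v,u)=(v,u+g_v)$, and set $g_v=0$ for bad variables.

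For a good equation $e$, the node $\tau(e,0)$ is a check node of $e$ adjacent to all $(v,g_v)$ with $v\in e$. Hence $g$ satisfies $e$.

For a good half-block $h$, the node $\tau(h,y_h)$ is a socket adjacent to all $(v,y_v+g_v)$ with $v\in h$. It is therefore $(h,y_h+g_h)$. It also carries a pointer, so $y'_h=y_h+g_h$.

Thus $y'-y$ is the sum of the output part of a solution of the good equations and a vector supported on bad half-blocks. Removing one equation raises the dimension of the solution space by at most one. Given $U$, there are consequently at most $2^{O(b|U|)}$ possibilities for $y'+C$.

If $|U|=O(r)$, then there are $(n/r)^{O(r)}$ choices of $U$. Since $2^b\le n/r$, these bijections reach at most $(n/r)^{O(r)}$ cosets.

*Step 2: general bijections.* Fix $x$. For each coset within distance $r$ of $G_x$, choose a representative $y$ and a bijection $\sigma_y$ from $G_x$ to $G_y$ with at most $r$ mismatches. After its hit anchors are deleted, the expander has a largest component $Q$ that contains all but $O(r)$ anchors.

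Record the set of hit anchors and the image of the first vertex of $Q$. There are $(n/r)^{O(r)}$ possible records. The record determines $\sigma_y$ on $Q$, because $Q$ is connected, its edge types are preserved, and the coloring is proper.

If $y$ and $y'$ have the same record, then $\sigma_{y'}\sigma_y^{-1}$ has at most $2r$ mismatches and fixes the anchors in $\sigma_y(Q)$. Step 1 applies with $|U|=O(r)$. Each record therefore accounts for at most $(n/r)^{O(r)}$ cosets, which proves the first assertion of (c).

Finally, put $R=\lfloor\eta k/b\rfloor$. Admissibility ensures $R\ge40$. Since $n/k=O(b8^b)$, we have $R\log(n/R)=O(\eta\log(1/\eta)\,k)$. For small $\eta$, at most $2^{k/2}$ cosets are within distance $R$. Their proportion is at most $2^{-k/2}\le e^{-\beta R}$, because $\beta R\le\eta k$. The stated orders of $R$ and $d$ follow from $N=\Theta(n/(b8^b))$. ∎

#### A.2.4 A spectral consequence

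For a function on the cosets of $C$, let $E_i$ average over the block $x_i$, and put $\mathcal W=d^{-1}\sum_iE_i$. This is the transition operator that resamples one uniformly chosen pointer. A character in $C^\perp$ is fixed by $E_i$ if its $i$th block is zero, and is annihilated otherwise. By (b), the eigenvalues of $\mathcal W$ on mean-zero functions lie in $[0,\lambda]$.

Consequently, every function $f$ on the cosets whose values are unit vectors satisfies

$$\mathbb E_x\langle f(x),\mathcal W^Lf(x)\rangle\le\Vert\mathbb Ef\Vert^2+\lambda^L.\tag{2}$$

Moreover, every entry of the transition matrix $\mathcal W^L$ is at most $2^{-k}+\lambda^L$.

### A.3 Proof of Theorem 5.1

Write the site kernel as

$$P(u,v)=(1-\alpha)\mathbf m(v)\sqrt{W_uW_v}\,e^{-\ell(u,v)},$$

and extend $\ell$ to labeled graphs by summing over sites. The products of the other factors are permutation-invariant. Thus, up to a positive function of $G$ and a positive function of $H$, the kernel $K(G,H)$ equals

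$$Z(G,H)=\sum_{\sigma\in S_n}e^{-\ell(\sigma G,H)}.$$

Fix a labeled graph $F$. By Proposition 4.2(a), the function $\Psi_F(x)=e^{-\ell(F,G_x)}$ is a constant times $\prod_if_i(x_i)$, where $e^{-\beta}\le f_i\le e^\beta$. For a nontrivial character $\chi_i$ of one block,

$$|\mathbb Ef_i\chi_i|=|\mathbb E(f_i-\min f_i)\chi_i|\le\mathbb Ef_i-\min f_i\le(1-e^{-2\beta})\,\mathbb Ef_i.$$

Averaging $\Psi_F$ over $x+C$ retains only the characters in $C^\perp$. Each nontrivial one has at least $d/2$ nonzero blocks. Since $d\ge256e^{2\beta}k$, the coset average differs from $\mathbb E\Psi_F$ by a relative error of at most

$$\varepsilon:=2^k(1-e^{-2\beta})^{d/2}\le e^{-127k}.$$

Sum over $F=\sigma G$. Because $Z(G,G_x)$ is constant on cosets, it equals its own coset average. For $H$ in the family, it follows that $K(G,H)=f(G)g(H)\varrho(G,H)$ with $|\varrho-1|\le\varepsilon$.

The SB therefore minimizes $D_{\mathrm{KL}}(\pi\Vert\Gamma\otimes\Xi)-\mathbb E_\pi\log\varrho$. Comparison with $\Gamma\otimes\Xi$ gives

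$$D_{\mathrm{KL}}(\pi^{\mathrm{SB}}\Vert\Gamma\otimes\Xi)\le\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon\le e^{-\beta R},$$

where we used $\beta R\le k$. ∎

### A.4 Proof of Theorem 5.2

At the time of symmetry, Lemma 4.1 gives $\kappa(G,H)=\langle\phi(G),\phi(H)\rangle$. Put $f(x)=\phi(G_x)$.

Let $G_x^{-i}$ be $G_x$ with its $i$th pointer deleted. This graph does not depend on $x_i$, and it is one edit from $G_x$. Averaging over $x_i$ gives

$$\Vert E_if(x)\Vert\ge\langle E_if(x),\phi(G_x^{-i})\rangle\ge e^{-\beta}.$$

Each $E_i$ is an orthogonal projection, so $\mathbb E\langle f,\mathcal Wf\rangle\ge e^{-2\beta}$. By (2), independent uniform $x,y$ satisfy

$$\mathbb E\,\kappa(G_x,G_y)=\Vert\mathbb Ef\Vert^2\ge e^{-2\beta}-\lambda\ge\tfrac{31}{32}e^{-2\beta}.$$

Draw $p=\lceil e^{\beta R/4}\rceil$ independent graphs $G_x$. By Proposition 4.2(c), the probability that some pair is within distance $R$ is at most $p^2e^{-\beta R}\le\frac14e^{-2\beta}$. Since $\kappa\le1$, some outcome is a set $\mathcal F$ of $p$ graphs, pairwise more than $R$ apart, with

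$$\sum_{G\ne H\in\mathcal F}\kappa(G,H)\ge\tfrac12p(p-1)e^{-2\beta}.\tag{3}$$

One of these pairs has $c\le2\beta+\log2\le3\beta$. This proves (i).

For $u\in\mathbb R^{\mathcal F}$, put

$$K_u(G,H)=\frac{K(G,H)\,e^{u_G-u_H}}{\sqrt{K(G,G)K(H,H)}}.$$

The total mass of $K_u$ is coercive modulo constant vectors, so it has a minimizer. At a minimizer, each row sum equals the corresponding column sum. After normalization, $K_u$ is thus a coupling of some $\Gamma$ with itself. Its product form makes it the SB.

The diagonal entries of $K_u$ equal $1$, and $K_u(G,H)+K_u(H,G)\ge2\kappa(G,H)$. By (3), the diagonal mass of the SB is at most

$$\frac{2e^{2\beta}}{p-1}\le4e^{2\beta-\beta R/4}\le e^{-\beta R/8}.$$

The EOT coupling $\pi^\circ$ for $\beta\,\mathrm{GED}$ is symmetric by uniqueness. Its product form then gives

$$\pi^\circ(G,H)=\sqrt{\pi^\circ(G,G)\pi^\circ(H,H)}\,e^{-\beta\,\mathrm{GED}(G,H)}.$$

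By Cauchy–Schwarz, its off-diagonal mass is at most $pe^{-\beta R}\le e^{-\beta R/2}$. This proves (ii). ∎

### A.5 Proofs of Theorem 5.3 and Corollary 5.4

**Lemma A.1 (Two-Jump References).** *Suppose that $K_0(G,H)=\sum_{z\in\mathcal Z}\varphi(G,z)\psi(z,H)>0$, where $\mathcal Z$ is finite and $\varphi,\psi\ge0$. There is a reference of activity $O(1)$ whose kernel equals $K_0$ up to a positive function of $G$, and for which $\mu_{1/2}^{GH}(z)\propto\varphi(G,z)\psi(z,H)$.*

*Proof.* Discard each $z$ with $\psi(z,\cdot)=0$. Normalize the rows of $\psi$, absorb the normalizing factors into $\varphi$, and then normalize the rows of $\varphi$.

Use disjoint sets of start, middle and end states. During $[0,\frac12)$, the start state $G$ jumps at rate one to a middle state drawn from $\varphi(G,\cdot)$. During $[\frac12,1]$, the middle state $z$ jumps at rate one to an end state drawn from $\psi(z,\cdot)$. There are no other jumps. The kernel and the midpoint laws are as claimed.

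A bridge jumps once in each phase, at a time independent of the states it visits. When time $u$ remains in a phase, that jump is still pending with probability $O(u)$, and its rate is $1/(1-e^{-u})$. Hence $a(t)=O(u^{-1/2})$, which is integrable. ∎

**Proof of Theorem 5.3.** Put $\theta=4e^{-\beta}$, and choose $\beta_0$ so that $q\theta^2\le\frac12$. Perturb $G$ by independently changing each node and each existing edge to each other type with probability $\theta^2$. Missing edges remain missing. Let $p_G$ be the law of the resulting isomorphism class, and put

$$B(G,H)=\sum_F\sqrt{p_G(F)p_H(F)}.$$

The matrix $K_0=B+I$ has the form $\varphi\varphi^\top$ with $\varphi\ge0$. For $G\ne H$, its induced cost is $c=\log2-\log B(G,H)$.

Align $G$ and $H$ optimally, with $r$ mismatches. The affinity $\sum\sqrt{pp'}$ of the two noise laws at a site is $1$ if the types agree, and at least $\theta/2$ otherwise. Affinity is multiplicative over independent sites, and it cannot decrease when labeled graphs are merged into classes. Therefore $B\ge(2e^{-\beta})^r$ and $c\le\beta r$. In particular $K_0>0$, and Lemma A.1 gives a time-symmetric reference with this cost.

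Under $p_G$, the distance $\mathrm{GED}(G,F)$ is dominated by a binomial variable of mean $v=2nq\theta^2$. Every $F$ satisfies $\mathrm{GED}(G,F)+\mathrm{GED}(H,F)\ge r$. For $u\ge0$, Cauchy–Schwarz gives

$$B(G,H)\le e^{-ur/2}\Big(\mathbb E_{p_G}e^{u\,\mathrm{GED}(G,F)}\;\mathbb E_{p_H}e^{u\,\mathrm{GED}(H,F)}\Big)^{1/2}\le e^{-ur/2+v(e^u-1)}.$$

If $r\ge2v$, choose $e^u=r/(2v)$ to obtain $B\le(2ev/r)^{r/2}$. Together with $B\le1$, this proves the lower bound on $c$ with $C_1=64eq$.

For $r\ge eC_1ne^{-2\beta}$ we have $c\ge r/2$, and for smaller $r$ we have $c\ge\log2$. This gives the general distortion bound. If $\beta=\gamma\log n$, then $c\ge\frac r2((2\gamma-1)\log n-\log C_1)$, which gives the last assertion. ∎

**Proof of Corollary 5.4.** For the upper bound, repeat the preceding proof with the noise that only deletes each reserved edge with probability $\theta^2$. Use the distance of $\mathcal G(S,m)$ in place of GED, and take $v=m\theta^2$. The distortion is $O(\beta(1+me^{-2\beta}))$, and it is $O_\gamma(1)$ for $\gamma>\frac12$.

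For the lower bound with $\gamma<\frac12$, apply Proposition 4.2 with $n$ a sufficiently small constant times $\beta e^\beta m$. This pair is admissible for large $m$. It gives $d\le m$ and $R=\Theta(me^{-2\beta}/\beta)$. The proof of Theorem 5.2(i) uses only the graphs $G_x$ and $G_x^{-i}$, which all lie in $\mathcal G(S,m)$. The scaffold distance is at least GED, and it equals one between $G_x$ and $G_x^{-i}$. Hence the distortion is at least $R/3$. For $\gamma=\frac12$, use $\mathcal D\ge1$. ∎

### A.6 Proof of Theorem 5.5

#### A.6.1 One iteration on two graphs

Define

$$J(G,H)=\int_0^1a(t)\sqrt{\omega_t(G,H)}\,dt.$$

**Lemma A.2 (Progress Requires Overlap).** *Suppose that $\kappa(G,H)\le1$ and $s\ge\frac14$. One IMF iteration on the two-graph problem maps $s$ to a value $s'$ with*

$$|s'-s|\le16\,J(G,H)\,|s-s^*|.$$

*Proof.* For $u,v\in\{G,H\}$, let $p_{uv}(z)=\pi(u,v)\mu_t^{uv}(z)$, and let $p=\sum_{u,v}p_{uv}$. Terms of zero mass are omitted below. Lemma 4.1 gives

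$$\Delta:=\frac{p_{GH}p_{HG}-p_{GG}p_{HH}}p=\frac{(1+\kappa)(s-s^*)\big(s+(1-s)\kappa\big)}{4p}\,\mu_t^{GH}\mu_t^{HG}.\tag{4}$$

Since $p\ge(\mu_t^{GH}+\mu_t^{HG})/8$, we obtain

$$|\Delta|\le4|s-s^*|\min(\mu_t^{GH},\mu_t^{HG}).\tag{5}$$

Let $e_t(z)=M(X_0=G,X_t=z)-\Lambda(X_0=G,X_t=z)$. Then $e_0=0$ and $\Vert e_1\Vert_1=|s'-s|$. By (1), the probability fluxes of each bridge are bounded. The fluxes of $M$ equal those of $\Lambda$, so $e_t$ is Lipschitz in $t$.

In row $z$, we have $pA^M=(p_{GG}+p_{HG})A^G+(p_{GH}+p_{HH})A^H$. Subtracting the forward equations therefore gives, for almost every $t$,

$$\partial_te_t=e_tA_t^M+\sum_z\Delta(z)\,(A_t^G-A_t^H)(z,\cdot).$$

The first term cannot increase the $\ell_1$ norm, because $A_t^M$ is a Markov generator. Each generator row has $\ell_1$ norm equal to twice its exit rate. Hence

$$|s'-s|\le2\int_0^1\sum_z|\Delta(z)|\big(r_t^G(z)+r_t^H(z)\big)\,dt.$$

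By Cauchy–Schwarz,

$$\sum_z\min(\mu_t^{GH},\mu_t^{HG})\,r_t^H\le\sqrt{\omega_t}\,\Big(\sum_z\mu_t^{GH}(r_t^H)^2\Big)^{1/2}\le\sqrt{\omega_t}\,a(t).$$

The same bound holds for $r_t^G$, using $\mu_t^{HG}$. Substituting (5) proves the lemma. ∎

Suppose that $\kappa<1$, so $s^*<\frac12$. As long as $s_j-s^*\ge\frac12(s_0-s^*)$, we have $s_j\ge\frac14$. Induction gives $s_j-s^*\ge(1-16Jj)(s_0-s^*)$ for $j<1/(32J)$. Thus $s_j\ge\frac14$ throughout this range, and

$$T(G,H)\ge\frac1{32\,J(G,H)}.\tag{6}$$

#### A.6.2 The lower bound

Put $L=\lfloor R/(5D)\rfloor\ge R/(10D)$. Draw $x$ uniformly, and obtain $y$ by $L$ steps of $\mathcal W$. Then $\mathrm{GED}(G_x,G_y)\le2L$, so $\kappa(G_x,G_y)\ge e^{-2\beta L}$.

Fix $t$ and set $f(x)=\phi_t(G_x)$. By Lemma 4.1, $\Vert\mathbb Ef\Vert^2$ is at most the mean of $\kappa$ over independent pairs. The distortion assumption and Proposition 4.2(c) bound this mean by $e^{-\beta R/D}+e^{-\beta R}\le2e^{-5\beta L}$. Applying (2) and Lemma 4.1 gives

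$$\mathbb E\,\omega_t(G_x,G_y)\le e^{2\beta L}\big(2e^{-5\beta L}+\lambda^L\big)\le3e^{-3L}.$$

This holds for every $t$, so Jensen's inequality yields

$$\mathbb E\,J(G_x,G_y)\le\sqrt3\,\mathcal A\,e^{-3L/2}.\tag{7}$$

We next ensure that the pair is far apart. Let $r=\lfloor\eta'L/D\rfloor$ for a small constant $\eta'$, and suppose first that $r\ge1$. Since $\log(n/R)=O(b)$, we have $r\log(n/r)=O(\eta'\log(1/\eta')\,bL)$. By Proposition 4.2(c), at most $2^{bL/2}$ cosets are within distance $r$ of $G_x$. Each has probability at most $2^{-k}+\lambda^L\le2\cdot2^{-bL}$ under $\mathcal W^L$. Since $b\ge6$, the event $\mathrm{GED}(G_x,G_y)>r$ has probability at least $\frac12$.

By (7), some pair in this event satisfies

$$J(G,H)\le2\sqrt3\,\mathcal A\,e^{-3L/2}<\mathcal A.$$

If $r=0$, choose any pair satisfying this inequality. Its graphs are distinct, because $J(G,G)=\mathcal A$. In both cases, $\mathrm{GED}(G,H)\ge r+1=\Omega(R/D^2)$ and $\kappa(G,H)<1$.

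Finally, (6) gives $T(G,H)\ge e^{3L/2}/(111\mathcal A)$, and $3L/2\ge R/(7D)$. This proves (i).

#### A.6.3 The upper bound

Put $\varepsilon=e^{-3\beta n/D}$ and $K_0=\max(e^{-\beta\,\mathrm{GED}},\varepsilon)$. The induced cost is $\min(\beta\,\mathrm{GED},3\beta n/D)$. It has distortion at most $D$, since $\mathrm{GED}\le3n$.

Apply Lemma A.1 with one middle state $z_G$ for each graph and one common middle state $*$. The nonzero factors are

$$\varphi(G,z_G)=\varphi(G,*)=1,\qquad\psi(z_G,H)=K_0(G,H)-\varepsilon,\qquad\psi(*,H)=\varepsilon.$$

The jump times of a bridge are independent of the states it visits. The Markov projection therefore preserves the laws of $(X_0,X_{1/2})$ and $(X_{1/2},X_1)$, and it makes the endpoints conditionally independent given $X_{1/2}$.

In the notation of (4) at $t=\frac12$, this gives $s'=s-2\sum_z\Delta(z)$. Only $z=*$ contributes. There, $\mu^{GH}=\mu^{HG}=\varepsilon/\kappa$ and $p=(\varepsilon/\kappa)(s+(1-s)\kappa)$. Hence

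$$s'-s^*=\Big(1-\frac{\varepsilon(1+\kappa)}{2\kappa}\Big)(s-s^*).$$

Since $\varepsilon\le\kappa\le1$, the factor lies in $[0,1-\varepsilon]$. Thus $T(G,H)\le\lceil1/\varepsilon\rceil$.

For $D=3n$, every bridge between distinct graphs is at $*$ at time $\frac12$. The reference is then time-symmetric, and its cost is $\beta$ on all distinct pairs. ∎

### A.7 Activity of a Scheduled Reference

Activity is invariant under a change of time, so assume $A_t=A$. Write $A=\nu(U-I)$ with $U$ stochastic. The chain applies $U$ at the rings of a Poisson clock of rate $\nu$. Let $Y$ be the total number of rings, let $Y_t$ be the number after time $t$, and put $u=1-t$.

Expanding $P_{t:1}=e^{-\nu u}\sum_j(\nu u)^jU^j/j!$ gives

$$r_t^H(z)\le\frac{\nu\,(UP_{t:1})(z,H)}{P_{t:1}(z,H)}=\frac1u\,\mathbb E[Y_t\mid X_t=z,X_1=H].$$

Under a bridge, $Y_t$ given $Y$ is binomial with parameters $Y$ and $u$. By Jensen's inequality,

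$$\sum_z\mu_t^{GH}(z)\,r_t^H(z)^2\le\frac{\mathbb E^{GH}Y_t^2}{u^2}\le\frac{2\,\mathbb E^{GH}Y^2}{u}.$$

Also $\mathbb E^{GH}e^Y\le e^{2\nu}/K(G,H)$, so $(\mathbb E^{GH}Y^2)^{1/2}=O(1+\nu+\log(1/K(G,H)))$. Since $K(G,G)\ge e^{-\nu}$ and $c\le3\beta n$,

$$K(G,H)\ge K(G,H)K(H,G)=\kappa(G,H)^2K(G,G)K(H,H)\ge e^{-6\beta n-2\nu}.$$

Integrating $u^{-1/2}$ gives $\mathcal A=O(1+\nu+\beta n)$. ∎
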